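# On When Imputation Makes 2SLS More Accurate Than the Full Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression imputation of an endogenous regressor raises the asymptotic variance of two-stage least squares when errors are homoskedastic and values are missing completely at random. We show that the imputed estimator can nevertheless be more accurate than 2SLS on the full data. With $L$ strong instruments, the dividing line for variance and mean squared error is a squared population $t$-ratio of $L-4$, whatever the share of missing values. We derive a second-order comparison that needs neither normality nor homoskedasticity, and the exact distribution in the normal model. There, under a sign condition on the endogeneity, the mean squared error after imputation never exceeds the larger of its full-data value and the squared coefficient, provided that $L\ge5$. This holds at every instrument strength, and five cannot be replaced by four.

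## 1 Introduction

Farbmacher and Kann (2019) derive the limit distribution of two-stage least squares (2SLS) after regression imputation of the endogenous regressor. If errors are homoskedastic and a share $p$ of the values is missing completely at random, imputation multiplies the asymptotic variance by

$$1+\frac{p}{1-p}\,\frac{\beta^2\sigma_v^2}{\sigma_u^2}.\tag{1}$$

This suggests that a researcher who recovered the missing values would always obtain a better 2SLS estimate. We ask whether that is true. Formula (1) cannot settle the question when $\beta$ is a few standard errors from zero, because its second term is then of order $1/n$, like the terms it neglects.

The closest finite-sample result is that of Owen (1976): in the normal model, adding whole observations never raises the mean squared error (MSE) of 2SLS. Exact full-data moments are given by Richardson and Wu (1971) and Sawa (1972), and expansions by Nagar (1959). For incomplete data, McDonough and Millimet (2017) study the approximate bias after imputation. Angrist and Krueger (1995) show that a first stage from a separate sample attenuates the estimate, and Burgess, Davies and Thompson (2016) consider overlapping samples. Kasenally, Guan and Windmeijer (2026) obtain weak-instrument results on bias and Wald tests for two independent samples. It is also known that noise can regularize (Bishop, 1995) and that more data can harm an estimator (Meng and Xie, 2014). We know of no earlier result that determines when imputed 2SLS beats its full-data counterpart in variance or MSE.

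We find that Owen's theorem does not extend from whole observations to single entries. With five or more instruments and $\beta=0$, every additional missing value strictly lowers the exact MSE, at every degree of endogeneity and every instrument strength. With strong instruments, the gain persists until $\beta$ is $\sqrt{L-4}$ standard errors from zero.

Section 2 fixes notation and Section 3 states the results. Section 4 evaluates the exact formulas and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Model

Let

$$y_i=x_i\beta+u_i,\qquad x_i=Z_i'\pi+v_i,\qquad i=1,\dots,n,$$

with scalar $x_i$ and $L$ instruments $Z_i$. Set $r_i=1$ if $x_i$ is observed and $r_i=0$ otherwise. The first assumption is maintained throughout. The others apply only where stated.

**2SLS 1.** The $(Z_i,u_i,v_i,r_i)$ are i.i.d. with finite moments of all orders, $E[u_i|Z_i]=E[v_i|Z_i]=0$ and $E[Z_iZ_i']=I$. Moreover, $\pi\ne0$ and $\sigma^2=E[u_i^2(Z_i'\pi)^2]/|\pi|^4>0$.

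**2SLS 2.** $(u_i,v_i)$ is normal and independent of $Z_i$, with variances $\sigma_u^2,\sigma_v^2>0$, covariance $\sigma_{uv}$ and correlation $\rho\in(-1,1)$.

**2SLS 3.** $Z_i\sim N(0,I)$.

The condition $E[Z_iZ_i']=I$ is a normalization, and $\sigma^2$ is the asymptotic variance of full-data 2SLS.

### 2.2 Missing data

The outcome and the instruments are always observed. There are $n_0$ complete observations, with data $(x_0,Z_0)$, and $n_1=n-n_0$ incomplete ones. Values are missing either completely at random or at random given the instruments.

**2SLS 4.** $r_i$ is independent of $(Z_i,u_i,v_i)$, and $p=P(r_i=0)\in(0,1)$.

**2SLS 5.** $r_i$ is independent of $(u_i,v_i)$ given $Z_i$, and $Q_0=E[r_iZ_iZ_i']$ is nonsingular.

### 2.3 Regression imputation

Each missing $x_i$ is replaced by $Z_i'\hat\pi_{CC}$, where $\hat\pi_{CC}=(Z_0'Z_0)^{-1}Z_0'x_0$. The completed vector $\tilde x$ satisfies $Z'\tilde x=Z'Z\hat\pi_{CC}$. With $\hat\pi=(Z'Z)^{-1}Z'x$, the imputed and full-data estimators are therefore

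$$\hat\beta_{RI}=\frac{\hat\pi_{CC}'Z'y}{\hat\pi_{CC}'Z'Z\hat\pi_{CC}},\qquad \hat\beta=\frac{\hat\pi'Z'y}{\hat\pi'Z'Z\hat\pi}.\tag{2}$$

An estimator is set to zero where its formula is undefined.

Imputation thus only adds noise to the first stage. This noise spreads the estimate out, but it also inflates the denominator and shrinks the estimate. Formula (1) records only the leading part of the first effect.

## 3 Estimation and Accuracy

We begin without normality. Let $e=\pi/|\pi|$, $P=I-ee'$, $\Sigma=E[u_i^2Z_iZ_i']/(\sigma^2|\pi|^2)$ and $q=P\Sigma e$. For a loss function $\ell$, define

$$\Delta_n(\ell)=E\,\ell\big(\sqrt n(\hat\beta_{RI}-\beta)/\sigma\big)-E\,\ell\big(\sqrt n(\hat\beta-\beta)/\sigma\big).$$

We use bounded losses here because the estimators need not have moments.

**Proposition 1.** *Fix $\pi$ and the law in 2SLS 1, and let $\beta=\tau\sigma/\sqrt n$ for a fixed $\tau$. Let $\ell$ be even and bounded, with three bounded continuous derivatives. Assume either*

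*(a) 2SLS 4, and set $D=\frac p{1-p}E[v_i^2Z_iZ_i']/|\pi|^2$; or*

*(b) 2SLS 2 and 5, and set $D=\sigma_v^2(Q_0^{-1}-I)/|\pi|^2$.*

*Then, with $N$ standard normal,*

$$n\Delta_n(\ell)\to\tfrac12E\big[N\ell'(N)\,(d_1\tau^2+d_2N^2-d_0)\big],$$

*where*

$$d_1=e'De,\qquad d_2=(e-q)'D(e-q),\qquad d_0=\operatorname{tr}[DP(2I-\Sigma)P]+3q'Dq.$$

*Proof.* See Appendix A.1.

The number $\tau$ is the population $t$-ratio. Under homoskedasticity and 2SLS 4 we have $\Sigma=I$ and $q=0$, and $D$ is a multiple of $I$. This gives the following special case.

**Corollary 1.** *In case (a), if $E[u_i^2|Z_i]=\sigma_u^2$ and $E[v_i^2|Z_i]=\sigma_v^2>0$, then*

$$n\Delta_n(\ell)\to\frac p{1-p}\,\frac{\sigma_v^2}{2|\pi|^2}\,E\big[N\ell'(N)\,(\tau^2+N^2-L+1)\big].$$

For a nonconstant loss that is nondecreasing in the absolute error, this limit is negative if and only if

$$\tau^2<L-1-\frac{E[N^3\ell'(N)]}{E[N\ell'(N)]}.$$

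The criterion involves neither the missing share, the endogeneity nor the shape of the error distribution. It never holds with one instrument. Its right side tends to $L-4$ along smooth truncations of squared error, and to $L-3$ along those of absolute error. In case (b) with $d_1>0$, the same criterion applies with $\operatorname{tr}(D)/e'De$ in place of $L$. That ratio can be large even with two instruments.

We now turn to exact results under 2SLS 2–4. All distributions and moments are conditional on $Z'Z$ and $n_1$, with $n_0\ge L$. Put

$$\mu=\frac{\pi'Z'Z\pi}{\sigma_v^2},\qquad b=\frac{\beta\sigma_v}{\sigma_u},\qquad \tau=b\sqrt\mu .$$

Here $\mu$ is the full-data concentration parameter, and $\tau$ is the conditional version of the $t$-ratio above. For $L\ge3$ let

$$\nu=\frac{L-4}2,\qquad h(z)=\frac12\int_0^1(1-s)^\nu\exp(-zs)\,ds,\qquad H(t)=\frac1t\,h\Big(\frac\mu{2t}\Big),\qquad G=-H'.$$

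**Proposition 2.** *Under 2SLS 2–4, $(\sigma_v/\sigma_u)(\hat\beta_{RI}-\beta)$ is distributed as $X'U/X'X$, where*

$$X=m+\zeta+\sqrt\Lambda\,\eta,\qquad U=U_0-b\sqrt\Lambda\,\eta,\qquad \Lambda=\frac{\chi^2_{n_1}}{\chi^2_{n_0-L+1}}.$$

*Here $|m|^2=\mu$, and $\zeta,U_0,\eta$ are jointly normal $N(0,I_L)$ vectors with $\operatorname{Cov}(\zeta,U_0)=\rho I$. The pair $(\zeta,U_0)$, the vector $\eta$ and the two chi-square variables are independent. If $L\ge3$, the first two moments are $E\,B(\Lambda)$ and $E\,M(\Lambda)$, where*

$$B(\lambda)=(L-2)(\rho-\lambda b)H(1+\lambda),$$

$$M(\lambda)=(1+\lambda b^2)H(1+\lambda)+(L-3)(\rho-\lambda b)^2G(1+\lambda).\tag{3}$$

*The full-data estimator corresponds to $\Lambda=0$.*

*Proof.* See Appendix A.2.

The exact law is thus a mixture of classical 2SLS laws, with $\Lambda$ in the role of $p/(1-p)$. The factor $1+\lambda b^2$ in (3) is the one in (1). It multiplies $H(1+\lambda)$, which decreases in $\lambda$ when $L\ge4$. This reflects the superharmonicity of $|x|^{-2}$ in four or more dimensions, a type of property exploited by Stein (1981). The next proposition, our main finite-sample result, accounts for all terms in (3).

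**Proposition 3.** *Assume 2SLS 2–4, $L\ge5$ and*

$$\beta(\sigma_{uv}+\beta\sigma_v^2)\ge0.\tag{4}$$

*Then, for every $\mu>0$ and every $1\le n_1\le n-L$,*

$$\operatorname{MSE}(\hat\beta_{RI})\le\max\{\operatorname{MSE}(\hat\beta),\ \beta^2\}.\tag{5}$$

*The inequality is strict if $\beta^2<\operatorname{MSE}(\hat\beta)$. If $\beta=0$, then $\operatorname{MSE}(\hat\beta_{RI})$ is strictly decreasing in $n_1\in\{0,\dots,n-L\}$. If $L=5$, $\rho=-b$ and $b^2=1/(1+\mu)$, then (5) is an equality for every $n_1$.*

*Proof.* See Appendix A.3.

Condition (4) says that the coefficient of $x$ in the population regression of $y$ on $x$ and $Z$ does not have the wrong sign. It holds whenever OLS is biased away from zero.

Proposition 3 has two readings. If the effect is smaller than the full-data root MSE, every amount of missingness helps. Otherwise the root MSE after imputation is at most $|\beta|$, although (1) diverges as $p\to1$. The last result shows that imputation also helps for considerably larger effects.

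**Proposition 4.** *Assume 2SLS 2–4, $n_1\ge1$ and $n_0\ge L+4$.*

*(a) If $L\ge6$ and $\beta\sigma_{uv}\ge0$, then $\operatorname{MSE}(\hat\beta_{RI})<\operatorname{MSE}(\hat\beta)$ whenever*

$$\frac{\tau^2}{L-4}+\frac{\tau^2}{\mu}\Big(1+(L-2)\frac{n_1+2}{n_0-L-3}\Big)\le1.\tag{6}$$

*(b) For any fixed $L\ge3$, $\rho$, $\tau$, $n_0$ and $n_1$, as $\mu\to\infty$,*

$$\mu^2\,\frac{\sigma_v^2}{\sigma_u^2}\big[\operatorname{MSE}(\hat\beta_{RI})-\operatorname{MSE}(\hat\beta)\big]\to\frac{n_1}{n_0-L-1}\,(\tau^2-L+4).$$

*The same limit holds with variances in place of mean squared errors.*

*Proof.* See Appendix A.4.

Part (b) shows that the constant $L-4$ in (6) is sharp. It also shows that Proposition 3 needs five instruments. For $L\in\{3,4\}$, take $\rho=0$ and $\tau^2=1/2$. Since $\mu M(0)\to1$, we get $\beta^2<\operatorname{MSE}(\hat\beta)<\operatorname{MSE}(\hat\beta_{RI})$ for large $\mu$. For $L\le2$ both mean squared errors are infinite.

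## 4 Numerical Illustration

Table 1 evaluates Proposition 2 at $L=30$, $\mu=300$ and $\tau=3$. The full-data first-stage $F$-statistic is then about 11. We replace $\Lambda$ by its large-sample limit $p/(1-p)$, and no simulation is involved.

**Table 1.** Ratio of the imputed to the full-data value

| | $p=0.2$ | $p=0.5$ | $p=0.8$ |
|---|---|---|---|
| First-order formula (1) | 1.01 | 1.03 | 1.12 |
| Variance, $\rho=0.3$ | 0.99 | 0.97 | 0.85 |
| Variance, $\rho=0$ | 0.99 | 0.95 | 0.80 |
| Variance, $\rho=-0.3$ | 0.98 | 0.93 | 0.77 |
| MSE, $\rho=0.3$ | 0.94 | 0.82 | 0.87 |
| MSE, $\rho=0$ | 0.99 | 1.01 | 1.45 |
| MSE, $\rho=-0.3$ | 1.03 | 1.15 | 1.75 |

The variance falls in every case, while (1) predicts a rise. The MSE also depends on the direction of the OLS bias. With $\rho=0.3$, losing half of the values lowers it by 18 percent. With $\rho=-0.3$, attenuation adds to the existing bias and the MSE rises. Condition (6) holds at $p=0.2$, so the sign restriction in Proposition 4(a) cannot be dropped.

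## 5 Conclusion

Recovering the missing values of an endogenous regressor can make 2SLS worse. With strong instruments, homoskedastic errors and values missing completely at random, this happens for effects within $\sqrt{L-4}$ standard errors of zero. With a dozen instruments, that range already includes statistically significant effects.

The gain comes from shrinkage and is not a reason to discard data. It does mean that a low simulated MSE is weak evidence that an imputation method has recovered information. Our exact results require normal errors and instruments and a single regressor, and we do not establish (5) without condition (4).

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13, 225–235.

Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7, 108–116.

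Burgess, S., Davies, N. M. and Thompson, S. G. (2016). Bias due to participant overlap in two-sample Mendelian randomization. *Genetic Epidemiology* 40, 597–608.

Farbmacher, H. and Kann, A. (2019). On the effect of imputation on the 2SLS variance. arXiv:1903.11004.

Kasenally, F., Guan, R. and Windmeijer, F. (2026). Two-sample IV: Efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

McDonough, I. K. and Millimet, D. L. (2017). Missing data, imputation, and endogeneity. *Journal of Econometrics* 199, 141–155.

Meng, X.-L. and Xie, X. (2014). I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb? *Econometric Reviews* 33, 218–250.

Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27, 575–595.

Owen, A. D. (1976). A proof that both the bias and the mean square error of the two-stage least squares estimator are monotonically non-increasing functions of sample size. *Econometrica* 44, 409–411.

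Richardson, D. H. and Wu, D.-M. (1971). A note on the comparison of ordinary and two-stage least squares estimators. *Econometrica* 39, 973–981.

Sawa, T. (1972). Finite-sample properties of the k-class estimators. *Econometrica* 40, 653–680.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

## A Appendix

### A.1 Proof of Proposition 1

Put $\hat Q=Z'Z/n$, $\delta=\hat\pi_{CC}-\hat\pi$ and

$$Y_n=\frac{Z'y}{\sqrt n\,\sigma|\pi|},\qquad g_n(a)=\ell\Big(\frac{a'Y_n}{a'\hat Qa}-\tau\Big).$$

By (2), the two losses are $g_n(\hat\pi_{CC}/|\pi|)$ and $g_n(\hat\pi/|\pi|)$. We have $Y_n\to_dY\sim N(\tau e,\Sigma)$, and every moment of $Y_n$ is bounded in $n$. For $a$ near $e$ and $\hat Q$ near $I$, the first three derivatives of $g_n$ are bounded by a constant times $(1+|Y_n|)^3$.

*Case (a).* The variables $w_i=r_i/(1-p)-1$ have mean zero and variance $\lambda=p/(1-p)$. Define

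$$C=\frac1n\sum w_iZ_iZ_i',\qquad s_0=\frac1n\sum w_iZ_iv_i,\qquad s=s_0-C(\hat\pi-\pi).$$

The normal equations give $\delta=(\hat Q+C)^{-1}s$.

Let $\mathcal E_1$ be the event that $\hat Q-I$ and $Z'v/n$ have norm at most $n^{-2/5}$. Let $\mathcal E_2$ be the same event for $C$ and $s_0$. By Rosenthal's and Markov's inequalities, both complements have probability $O(n^{-k})$ for every $k$. On $\mathcal E_1\cap\mathcal E_2$,

$$\delta=\hat Q^{-1}s-Cs_0+O(n^{-6/5}),\qquad \delta\delta'=s_0s_0'+O(n^{-6/5}).$$

On this event the difference of the losses is therefore

$$\frac{\nabla g_n'(\hat Q^{-1}s-Cs_0)}{|\pi|}+\frac{s_0'\nabla^2g_n\,s_0}{2|\pi|^2}+O\big(n^{-6/5}(1+|Y_n|)^3\big),$$

with derivatives taken at $\hat\pi/|\pi|$. Since $\ell$ is bounded, the complement contributes $o(1/n)$ to $\Delta_n$. The two explicit terms have bounded second moments on $\mathcal E_1$. Integrating them over all of $\mathcal E_1$ thus costs another $o(1/n)$.

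Now condition on the full data $\mathcal F=\sigma(Z,x,y)$, which determine $\mathcal E_1$ and the derivatives. We have $E[s|\mathcal F]=0$ on $\mathcal E_1$ and, in mean square,

$$nE[Cs_0|\mathcal F]=\frac\lambda n\sum|Z_i|^2Z_iv_i\to0,\qquad nE[s_0s_0'|\mathcal F]=\frac\lambda n\sum v_i^2Z_iZ_i'\to|\pi|^2D.$$

Uniform integrability yields

$$n\Delta_n(\ell)\to\tfrac12E\operatorname{tr}[D\nabla^2g(e)],\qquad g(a)=\ell(f(a)-\tau),\quad f(a)=\frac{a'Y}{|a|^2}.\tag{7}$$

*Case (b).* Given $(Z,r)$, the vector $\delta$ is centered normal with covariance $\sigma_v^2[(Z_0'Z_0)^{-1}-(Z'Z)^{-1}]$. It is uncorrelated with $Z'u$ and $Z'v$, hence independent of them. Take $\mathcal F=\sigma(Z,r,Z'x,Z'y)$. Add the requirement $\|Z_0'Z_0/n-Q_0\|\le n^{-2/5}$ to $\mathcal E_1$, and let $\mathcal E_2=\{|\delta|\le n^{-2/5}\}$. On $\mathcal E_1$ we have $E[\delta|\mathcal F]=0$, and $nE[\delta\delta'|\mathcal F]\to|\pi|^2D$ uniformly. The same Taylor expansion, now directly in $\delta$, gives (7).

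*Evaluation of (7).* Since $e'\Sigma e=1$, we can write $Y=(\tau+N)e+Nq+W$. Here $W$ is centered normal, independent of $N$ and orthogonal to $e$, with covariance $P\Sigma P-qq'$. Then $f(e)=\tau+N$ and

$$\nabla f(e)=-\tau e-N(e-q)+W,\qquad \nabla^2f(e)=-2(Ye'+eY')+(\tau+N)(8ee'-2I).$$

Because $\ell'$ is odd and $\ell''$ is even, twice the limit in (7) equals

$$(4d_1-2\operatorname{tr}D-4e'Dq)\,E[N\ell'(N)]+E\Big[\ell''(N)\big\{d_1\tau^2+d_2N^2+\operatorname{tr}[D(P\Sigma P-qq')]\big\}\Big].$$

Integration by parts gives $E\ell''(N)=E[N\ell'(N)]$ and $E[N^2\ell''(N)]=E[(N^3-2N)\ell'(N)]$. The claim follows on substituting these, with $d_2=d_1-2e'Dq+q'Dq$ and $\operatorname{tr}D-d_1=\operatorname{tr}(DP)$. ∎

### A.2 Proof of Proposition 2

*Distribution.* Write $A=Z'Z$ and $A_0=Z_0'Z_0$, and set

$$m=\frac{A^{1/2}\pi}{\sigma_v},\quad \zeta=\frac{A^{-1/2}Z'v}{\sigma_v},\quad U_0=\frac{A^{-1/2}Z'u}{\sigma_u},\quad \xi=\frac{A^{1/2}\delta}{\sigma_v}.$$

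By (2), the scaled error is $X'U/X'X$ with $X=m+\zeta+\xi$ and $U=U_0-b\xi$. Fix the missing pattern. Given $Z$, the pair $(\zeta,U_0)$ has the stated law. As in A.1, $\xi$ is then independent of the pair and is $N(0,T-I)$, where $T=A^{1/2}A_0^{-1}A^{1/2}$.

The matrix $ZA^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $A$. Hence $T$ is independent of $A$, and $a'Ta$ has the same law for all unit vectors $a$, including those that depend on $A$. Choose $a$ proportional to the first column of $A^{-1/2}$. Then

$$a'Ta=\frac{(A_0^{-1})_{11}}{(A^{-1})_{11}}=\frac{RSS}{RSS_0}.$$

These are the residual sums of squares from regressing the first instrument on the others, in the whole sample and in the complete cases. The residual spaces are nested, so $RSS_0\sim\chi^2_{n_0-L+1}$ and $RSS-RSS_0\sim\chi^2_{n_1}$ are independent. Thus $a'(T-I)a$ is distributed as $\Lambda$.

Given $(A,\zeta,U_0)$, the characteristic function of $\xi$ at $\theta$ is therefore $E\exp(-|\theta|^2\Lambda/2)$. This is also the characteristic function of $\sqrt\Lambda\eta$.

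*Moments.* We rederive the classical identities in the form needed. Let $X\sim N(m,I)$ for the moment, with $z=|m|^2/2$, and put $R=X'(X-m)/|X|^2$. With $K\sim\text{Poisson}(z)$, the mixture form of the noncentral chi-square law gives

$$E|X|^{-2}=E\frac1{2(\nu+1+K)}=h(z).\tag{8}$$

If $f$ is smooth away from zero and homogeneous of degree $-d$ with $d<L$, radial integration by parts gives

$$E[f(X)\,X'(X-m)]=(L-d)\,Ef(X).$$

If $d=L$, the left side is a multiple of the integral of $f$ over the unit sphere, which vanishes for odd $f$. Apply this to $|x|^{-2}$ and to $m'x/|x|^4$. For $L\ge4$, differentiating (8) in $m$ also gives $E[m'X/|X|^4]=-zh'(z)$. With $k=h+zh'$, we obtain for all $L\ge3$

$$ER=(L-2)h,\qquad ER^2=h+(L-3)k.$$

Now condition on $\Lambda=\lambda$, and put $t=1+\lambda$ and $c=\rho-\lambda b$. Then $X\sim N(m,tI)$. Also, $U-(c/t)(X-m)$ is centered normal and independent of $X$, with covariance $(1+\lambda b^2-c^2/t)I$. By rescaling, with $z=\mu/(2t)$, the error has mean $(c/t)(L-2)h(z)$ and second moment

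$$\Big(1+\lambda b^2-\frac{c^2}t\Big)\frac{h(z)}t+\frac{c^2}{t^2}\big[h(z)+(L-3)k(z)\big].$$

Since $H(t)=h(z)/t$ and $G(t)=k(z)/t^2$, these are $B(\lambda)$ and $M(\lambda)$. ∎

### A.3 Proof of Proposition 3

Define the following functions of $z>0$:

$$j=\frac kh=1+\frac{zh'}h,\qquad \varepsilon=-1-\frac{zj'}j.$$

**Lemma 1.** *Let $L\ge5$. For all $z>0$:*

*(i) $0<j<1$, $1+\varepsilon>0$ and $1/j<1+z/\nu$.*

*(ii) $(L-3)\varepsilon<1+(L-3)j$. If $L\ge6$, then also $2k+zk'>0$.*

*(iii) $z\varepsilon/(1+\varepsilon)<5/2$.*

*Proof.* For a bounded sequence $(c_i)$ we have $z\frac d{dz}Ec_K=E[K(c_K-c_{K-1})]$. Applying this twice to (8) gives

$$k=E\frac{\nu}{2(\nu+K)(\nu+K+1)},\qquad 2k+zk'=E\frac{\nu(\nu-1)}{(\nu+K-1)(\nu+K)(\nu+K+1)},\tag{9}$$

where $(\nu-1)/(\nu+K-1)$ is read as 1 when $K=0$.

(i) Since $k>0$ and $h'<0$, we have $0<j<1$. Integrating the derivative of $(1-s)^{\nu+1}\exp(-zs)$ over $[0,1]$ gives $zh'+(z+\nu+1)h=1/2$, that is,

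$$\frac1{2h}=z+\nu+j.\tag{10}$$

Differentiation yields $zj'=(1-j)(\nu+j)-zj$. Hence

$$1+\varepsilon=z-\frac{(1-j)(\nu+j)}j,\qquad z\varepsilon'=z-\Big(\frac\nu j+j\Big)(1+\varepsilon).\tag{11}$$

The function $j$ is analytic at zero, with $j(0)=1$ and $j'(0)=-1/(\nu+2)$. So $1+\varepsilon\sim z/(\nu+2)>0$ as $z\downarrow0$. At a first positive zero of $1+\varepsilon$, (11) would give $\varepsilon'=1$, which is impossible. Thus $1+\varepsilon>0$. The first equation in (11) now gives $zj>(1-j)\nu$, which is the last claim.

(ii) The definitions give $2k+zk'=k(j-\varepsilon)$. We therefore need $k+(L-3)(2k+zk')>0$. For $L\ge6$, both expressions in (9) are positive. For $L=5$,

$$4\exp(z)\,[k+2(2k+zk')]=\sum_{i\ge0}\frac{z^i}{i!}\,\frac{i-\frac52}{(i-\frac12)(i+\frac12)(i+\frac32)}\ \ge\ \frac{20}3-\frac{4z}5-\frac{2z^2}{105}+\frac{2z^3}{945}+\frac{z^4}{1386}.$$

For $z\le7$, the first three terms sum to at least $2/15$. For $z\ge7$, the polynomial is at least $20/3-0.8z+0.03z^2$, whose discriminant is negative.

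(iii) Let $\psi=z\varepsilon/(1+\varepsilon)$, which is negative near zero. By (11) and (ii),

$$(1+\varepsilon)\psi'=2+2(\varepsilon-j)-\nu-\psi<2+\frac2{L-3}-\nu-\psi\le\frac52-\psi .$$

So $\psi$ cannot reach $5/2$ from below. ∎

The proposition will follow from the implication

$$M(\lambda)>b^2\quad\Longrightarrow\quad M'(\lambda)<0.\tag{12}$$

Put $t=1+\lambda$, $z=\mu/(2t)$, $\gamma=\rho+b$, $\omega=1+2\rho b+b^2$ and $a=1+(L-3)j$. Then $\omega\ge\gamma^2$, and (4) says that $\gamma b\ge0$. We have $G=Hj/t$, and (10) gives $1/H=\mu+t(L-4+2j)$. Substituting these in (3) shows that $M-b^2=H\Psi$, where

$$\Psi=\omega-\mu b^2-2\gamma ba+(L-3)\gamma^2\frac jt-(L-5)b^2\,t(1-j).\tag{13}$$

Next, $dj/dt=j(1+\varepsilon)/t$ and $d(j/t)/dt=j\varepsilon/t^2$. The function $h$ is a Laplace transform and so is log-convex. Hence $t(1-j)=-(\mu/2)h'(z)/h(z)$ is nondecreasing in $t$. It follows that

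$$\frac t{jH}M'\le-\Psi+(L-3)\Big[\frac{\gamma^2\varepsilon}t-2\gamma b(1+\varepsilon)\Big].\tag{14}$$

Suppose that $\Psi>0$. If the bracket is nonpositive, then $M'<0$. Otherwise $\gamma\ne0$, and $s=tb/\gamma$ satisfies

$$0\le2s<\frac{\varepsilon}{1+\varepsilon}<1.$$

By Lemma 1(iii),

$$s(2z+L-5)\le\frac52+\frac{L-5}2\le2(L-3).$$

Using (13), $\omega\ge\gamma^2/t$ and then Lemma 1(ii), we find

$$\begin{aligned}\frac{t\Psi}{\gamma^2}&\ge a(1-2s)-s^2(2z+L-5)\\&>(L-3)\varepsilon(1-2s)-2(L-3)s\\&=(L-3)\big[\varepsilon-2s(1+\varepsilon)\big].\end{aligned}$$

Multiplying by $\gamma^2/t$ shows that the right side of (14) is negative. This proves (12).

By (12), $\max\{M(\lambda),b^2\}$ is nonincreasing in $\lambda$. If $M(0)>b^2$, then also $M(\lambda)<M(0)$ for all $\lambda>0$. Taking expectations over $\Lambda$ gives (5) and its strict form.

If $b=0$, then $M$ is strictly decreasing. Raising $n_1$ by one moves a squared normal variable from the denominator of $\Lambda$ to its numerator. This strictly increases $\Lambda$ and so lowers the MSE.

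Finally, if $L=5$, $\rho=-b$ and $b^2=1/(1+\mu)$, then $\gamma=0$ and $\omega=\mu b^2$. Hence $\Psi\equiv0$ and $M\equiv b^2$. ∎

### A.4 Proof of Proposition 4

Since $n_0\ge L+4$, the variable $\Lambda$ has two finite moments, with

$$E\Lambda=\frac{n_1}{n_0-L-1},\qquad \frac{E\Lambda^2}{E\Lambda}=\frac{n_1+2}{n_0-L-3}.$$

(a) Let $t=1+\lambda>1$. By Lemma 1(ii), $G'(t)=-(2k+zk')/t^3<0$. Therefore $G(t)\le G(1)$ and $H(t)-H(1)\le-\lambda G(t)$. Lemma 1(i) gives

$$\frac{H(t)}{G(t)}=\frac tj<t+\frac\mu{L-4}.$$

Also, $\rho b\ge0$ implies $(\rho-\lambda b)^2\le\rho^2+\lambda^2b^2$. Inserting these bounds in (3) gives

$$M(\lambda)-M(0)<\lambda\,G(1+\lambda)\,\varphi(\lambda),\qquad \varphi(\lambda)=b^2\Big(\frac\mu{L-4}+1+(L-2)\lambda\Big)-1.$$

The function $G$ is positive and decreasing, and $\varphi$ is affine and nondecreasing. Chebyshev's association inequality, under the size-biased law of $\Lambda$, yields

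$$E[\Lambda G(1+\Lambda)\varphi(\Lambda)]\le E[\Lambda G(1+\Lambda)]\;\varphi\big(E\Lambda^2/E\Lambda\big).$$

Condition (6) says that the last factor is nonpositive.

(b) Watson's lemma, applied to the integrals for $h$ and $h'$, gives $2zh(z)\to1$ and $4z^2k(z)\to L-4$ as $z\to\infty$. Both functions are continuous on $[0,\infty)$ and hence bounded. So $\mu H(t)$ and $\mu^2G(t)$ are bounded uniformly in $(\mu,t)$, and for fixed $t$ they tend to $1$ and $L-4$. With $b=\tau/\sqrt\mu$ and $t=1+\lambda$,

$$\mu^2[M(\lambda)-M(0)]=-\int_1^t\mu^2G(s)\,ds+\lambda\tau^2\mu H(t)+(L-3)\mu^2\big[(\rho-\lambda b)^2G(t)-\rho^2G(1)\big].$$

This tends to $\lambda(\tau^2-L+4)$. For $\mu\ge1$ it is bounded in absolute value by a constant times $1+\lambda^2$. Dominated convergence gives the limit for the MSE.

In the same way, $\mu\,E B(\Lambda)$ and $\mu B(0)$ both tend to $(L-2)\rho$. The squared biases therefore cancel in the limit, which proves the statement for variances. ∎
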